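# Learn and Control while Switching under Attack: Optimal Regret and the Value of Unpredictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-actuated system can defend itself against hijacked actuators by switching them off, provided it can tell which ones they are. We study this problem in the Linear Quadratic (LQ) setting with unknown dynamics. An adaptive attacker holds a hidden subset of the $m$ actuators and changes it at times of its choice, dividing the horizon $T$ into at most $n_s$ epochs. Regret is measured against the optimal attack-free cost of the healthy actuators. We show that the minimax regret is governed by the entropy rate $h$ of the controller's switching signal. For $2^{-m/4}\le h\le 1$ it equals $\min\{T,\sqrt{n_sT/h}\}$, up to factors polynomial in the dimensions, the system bounds and $\log T$. An efficient algorithm attains this rate by secretly switching actuators off. It needs a stabilizing fallback controller, but no detector, dwell time, honest majority or rank condition on the input matrix. Predictable switching is exponentially worse: its regret can stay linear for $2^{m/4}$ steps, even when the plant is known.

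## I. Introduction

Switching among redundant actuators keeps a plant running when part of its hardware cannot be relied on. In a time-triggered protocol, the usable actuators follow a published schedule. In fault tolerant control (FTC), they change when a fault occurs. In moving target defense (MTD), the controller switches at random to frustrate an attacker who has taken over some of them.

Chekan and Langbort [1] asked how to learn and control an unknown LQ system under such switching. For $n_s$ announced switches separated by a dwell time, they gave a regret bound of order $n_s\sqrt T$. They left FTC and MTD to an informal discussion. There, an external detector reports the faults, and the unpredictability of the switching signal is traded against regret.

This paper treats the case in which there is no detector and the lost actuators are hostile. We keep the benchmark of [1], but hide the set of healthy actuators from the controller. If the switching signal carries $h$ bits per step that the attacker cannot predict, the optimal regret is of order
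$$\min\{T,\ \sqrt{n_sT/h}\}.$$
Thus the excess cost per step is the square root of the number of attacker moves per secret bit. Once the attacker is part of the model, unpredictability lowers regret.

There are three obstacles. First, hijacked actuators can collude, imitate model error, and push in the same directions as healthy ones. Second, there are $2^m$ modes, too many to try one by one. Third, exposing an excess cost of $\epsilon$ per step takes about $\epsilon^{-2}$ tests, and switching off a useful actuator costs a constant per test, which suggests a $T^{2/3}$ rate. We overcome the first two with an audit that charges the damage of an attack to the hijacked actuators individually. We overcome the third by crediting each actuator for its usefulness and auditing it less as its credit grows.

In the security literature, entropy-based actuator switching was proposed in [2], and detection by moving targets is studied in [3]. Both assume a known model, as do the structural conditions for attack identification in [4]. Dynamic watermarking [5] uses private excitation and residual tests to expose malicious sensors. Regret under poisoning of stored data is studied in [6]. Hidden Byzantine agents in episodic team problems are studied in [7], with a worst-case security value as the benchmark.

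For a fixed unknown plant, the optimal regret is of order $\sqrt T$ [8]–[10]. The closest result to ours is that of Luo, Gupta and Kolar [11]. They obtain $\sqrt{n_sT}$ for piecewise constant linear dynamics, given stabilizing controllers and without knowing $n_s$. This covers outages, but not actuators that behave differently at every step. Recent work on safe switching [12] assumes that modes are revealed. Nonstochastic control [13] allows arbitrary disturbances, but its benchmark suffers the same disturbances. Our benchmark suffers no attack.

Several of our tools are borrowed. Comparing neighboring sets in a chain is the idea behind traitor tracing [14], and sampling such a chain to estimate marginal values is from [15]. The scores are exponential weights with importance sampling [16]. Actuator gains are tracked by intersecting confidence intervals [17]. Falling back on a stabilizing controller follows [11], and the second-order effect of model error is known from [9], [10]. Entropy budgets for strategies go back to [18]. A $\sqrt{T/p}$ dependence on an inspection probability $p$ appears in [19], [20], where an inspection supplies reliable feedback.

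Section II states the problem, and Section III collects preliminaries. Section IV presents the strategy and Section V the guarantees. Section VI discusses MTD and FTC, and Section VII concludes. The proofs are in the appendices.

## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_P^2=x^\top Px$, and $[m]=\{1,\dots,m\}$. Row $j$ of a gain $K$ is $K_j$.

A *mode* is a set $S\subseteq[m]$ of powered actuators. A *command* is a pair $(S,u)$ with $u\in\mathbb R^m$ supported on $S$. The plant and the cost are
$$x_{t+1}=A_*x_t+B_*u_t+v_t+\omega_{t+1},\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2. \tag{1}$$
Here $x_1=\omega_1$, the $\omega_t$ are independent $\mathcal N(0,I_n)$ vectors, and $v_t$ is the attack. The matrices $A_*$ and $B_*=(b_1,\dots,b_m)$ are unknown, while $Q$ and $R$ are known.

The *public record* consists of the states, commands and announcements so far. The attacker knows this record, the plant and the controller's algorithm. Step $t$ has four stages.

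1. The attacker chooses the set $H_t\subseteq[m]$ of *healthy* actuators, which is never revealed. The others are *hijacked*.
2. The controller may announce a random message.
3. The attacker chooses a response map $\psi_t$, possibly at random.
4. The controller draws $(S_t,u_t)$ from a distribution determined by the public record. The attack is
$$v_t=\psi_t\big(S_t\setminus H_t,\ (u_{t,j})_{j\notin H_t}\big),$$
and then $\omega_{t+1}$ is drawn.

So the attacker sees the commands to its own actuators at once, and all other commands one step later.

Let $P_*(H)$ be the stabilizing Riccati solution of the attack-free plant restricted to the actuators in $H$. Its optimal average cost is $J_*(H)=\operatorname{Tr}P_*(H)$.

**Assumption 1.** The following hold for a known $\vartheta\ge2$.

1. $\|A_*\|,\|B_*\|\le\vartheta$, $\ I\preceq Q,R\preceq\vartheta I$, and $P_*(H_t)$ exists with $P_*(H_t)\preceq\vartheta I$ for all $t$.
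2. $\psi_t(\emptyset,0)=0$, and every command $(S,u)$ yields $\|v_t\|\le\vartheta(1+\|x_t\|+\|u\|)$.
3. There is a known *fallback command* $(S_0,K_0x_t)$ that yields $\|v_t\|\le\vartheta$. It satisfies $\|K_0\|\le\vartheta$ and $\|(A_*+B_*K_0)^s\|\le\vartheta(1-1/\vartheta)^s$ for all $s\ge0$.
4. The horizon splits into at most $n_s\le T$ *epochs* on which $H_t$ is constant.

By item 2, actuators without power can do no harm, while one powered hijacked actuator can push the state in any direction. Item 3 holds if the plant is stable, or if a protected set of actuators stabilizes it. It also holds for any stabilizing $K_0$ if attacks have bounded amplitude. Section VI shows that it cannot be dropped.

The regret is that of [1], with $H_t$ in the role of the switching signal:
$$R_T=\mathbb E\sum_{t=1}^T\big(c_t-J_*(H_t)\big). \tag{2}$$

**Definition 1.** Let $\mathrm{Ent}_t$ be the entropy, in bits, of the distribution of $S_t$ in stage 4. A controller has *entropy rate at most $h$* if $\mathbb E\sum_{t\le T}\mathrm{Ent}_t\le hT$ for every plant and attacker satisfying Assumption 1.

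Announced randomness does not count toward $h$, since the attacker can use it.

We write $a\lesssim b$ if $a\le(\vartheta nm\log(3T))^c\,b$ for an absolute constant $c$. The symbol $\tilde{\mathcal O}(b)$ denotes a quantity whose absolute value is $\lesssim b$.

## III. Preliminaries

### A. A cost identity

Let $K$ stabilize a pair $(A,B)$, and define
$$L=A+BK,\qquad P=Q+K^\top RK+L^\top PL,\qquad G=RK+B^\top PL. \tag{3}$$
We call $P$ the cost matrix of $K$. For $u=Kx+\xi$ and any $a\in\mathbb R^n$, expanding the squares gives
$$\begin{aligned}&\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu+a\|_P^2-\|x\|_P^2\\&\qquad=2\xi^\top Gx+2a^\top PLx+\|\xi\|_R^2+\|B\xi+a\|_P^2.\end{aligned} \tag{4}$$

The Riccati solution for a mode $C$ is the smallest cost matrix of a stabilizing gain supported on $C$. For the optimal gain, $K_j=0$ when $j\notin C$ and $G_j=0$ when $j\in C$.

### B. Perturbation of Lyapunov equations

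**Lemma 1.** Let $P=V+L^\top PL$ with $V\succeq I$ and $0\preceq P\preceq\nu I$. Suppose $\|L'-L\|\le\epsilon\le1/(6\nu^{3/2})$. Then $L'$ is stable, and the solution of $P'=V+L'^\top P'L'$ satisfies $P'\preceq2P$ and $\|P'-P\|\le6\nu^{5/2}\epsilon$.

## IV. Audit-Based Strategy

### A. Overview

Each actuator has a score $\ell_j$ and a *trust* $p_j=1/(1+e^{-\ell_j})$. The controller designs its gain for the trusted actuators. It gives each distrusted actuator a trial with probability $p_j$.

Occasionally, and in secret, it also switches off the $i$ least trusted of the actuators in use, for a random $i$. If the $i$th of these is healthy, the attacker cannot distinguish level $i$ from level $i-1$. So any difference in the attack between the two levels incriminates that actuator. Scores fall with such blame and rise with usefulness.

The inputs are $h\in[1/T,1]$ and an integer $N\in[1,T]$. Appendix A fixes constants $X,\tau,r_0,\Gamma,M\lesssim1$ and an audit rate $\beta$ with $h/\beta\lesssim1$. The step size is $\eta=\beta/(12MN)$. A *reset* consists of $\tau$ fallback steps.

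> **Algorithm 1: Learn and control under attack**
>
> Start with $\hat A=0$ and all $\ell_j=0$. For blocks $k=1,2,\dots$, until time $T$:
>
> 1. For $j=0,1,\dots,m$, reset and then perform probe $j$. Update $(\hat A,\hat B)$ and reset.
> 2. Set $C=\{j:p_j\ge1/2\}$. Design the gain, and declare the block live or stalled (Section IV-C).
> 3. Play $N$ *rounds*. In a live block, a round is Algorithm 2. In a stalled block, a round applies the fallback command and then (7), with $\hat\phi_j=0$ and $z_j=1$ for all $j$.

> **Algorithm 2: A live round at time $t$**
>
> 1. Announce a set $D$ that contains $C$ and contains each $j\notin C$ independently with probability $p_j$.
> 2. Secretly draw a level $\iota$ and apply the command $(S^\iota,u^\iota)$ of Section IV-D.
> 3. Observe $x_{t+1}$ and update the scores by (5)–(7).
> 4. If $\|x_t\|>X$, raise an *alarm* and reset.

### B. System identification

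Probe $0$ applies $(\emptyset,0)$ for one step. In block $k$, we replace $\hat A$ by the Frobenius projection of
$$\hat A+\tfrac2k(x_{t+1}-\hat Ax_t)x_t^\top$$
onto $\{A:\|A\|\le\vartheta\}$.

Probe $j\ge1$ powers actuator $j$ alone, with a uniformly random input $s=\pm1$, and records the sample $sx_{t+1}$. For $w\le k$, let $\mathcal C_w$ be the cube of half-width $r_0/\sqrt w$ centered at the mean of the last $w$ samples. The estimate $\hat b_j$ is any point of
$$[-\vartheta,\vartheta]^n\cap\mathcal C_1\cap\dots\cap\mathcal C_w,$$
for the largest $w\ge0$ that makes this set nonempty.

### C. Control design

The block is *live* if $(\hat A,\hat B)$ is stabilizable in mode $C$ and its Riccati solution satisfies $\hat P\preceq2\vartheta I$. Otherwise it is *stalled*.

In a live block, let $\hat K$ be the optimal gain of the model in mode $C$, and define $\hat L,\hat G$ by (3). The intended input is
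$$\bar u=(\hat K-\hat G/\Gamma)x_t.$$
Thus a trusted actuator plays $\hat K_jx_t$, and an actuator on trial plays the small gradient step $-\hat G_jx_t/\Gamma$.

### D. Audit step

List $D=\{j_1,\dots,j_d\}$ in order of increasing trust, breaking ties by index. For $0\le i\le d$, let $S^i=\{j_{i+1},\dots,j_d\}$, and let $u^i$ equal $\bar u$ on $S^i$ and zero elsewhere. Level $i$ is drawn with probability
$$q_i=\beta(1-p_{j_i})\quad(i\ge1),\qquad q_0=1-q_1-\dots-q_d.$$
We will have $\beta\le1/(2m)$, so $q_0\ge1/2$ and $q_0\ge q_1\ge\dots\ge q_d$. Actuator $j_i$ is powered with probability $\pi_i=q_0+\dots+q_{i-1}$.

Let $r=x_{t+1}-\hat Ax_t-\hat Bu_t$ and $y=2\hat P\hat Lx_t$. The *blame* is $\hat\phi_j=0$ for $j\notin D$, and
$$\hat\phi_{j_i}=\Big(\frac{\mathbf 1\{\iota=i-1\}}{q_{i-1}}-\frac{\mathbf 1\{\iota=i\}}{q_i}\Big)\big(\pi_i\,y^\top r+2\Gamma i\,\|r\|^2\big). \tag{5}$$
The *credit* is
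$$z_j=\|\hat K_j\|^2\quad(j\in C),\qquad z_j=(\hat G_jx_t)^2\quad(j\notin C). \tag{6}$$
Every score is then updated by
$$\hat g_j=\frac{\hat\phi_j}{p_j}-\frac{z_j}{4\Gamma},\qquad \ell_j\leftarrow\operatorname{clip}_{[-\log N,\ \log N]}(\ell_j-\eta\hat g_j). \tag{7}$$

## V. Performance Analysis

### A. Stability analysis

The state bound does not depend on how often the attacker moves.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies, for every realization,
$$\max_{t\le T+1}\|x_t\|\lesssim1+\max_{t\le T+1}\|\omega_t\|.$$

### B. Regret bound analysis

**Theorem 2.** Under Assumption 1, Algorithm 1 has $\mathrm{Ent}_t\le h$ at every step, and
$$R_T\lesssim\frac TN+\frac{n_sN}{h}.$$
In particular, if $hT\ge n_s$, the choice $N=\lceil\sqrt{hT/n_s}\rceil$ gives $R_T\lesssim\sqrt{n_sT/h}$.

If $n_s$ is unknown, $N=\lceil\sqrt{hT}\rceil$ gives $R_T\lesssim n_s\sqrt{T/h}$. The algorithm solves one Riccati equation per block and never enumerates modes.

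**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $n,m\ge1$, $T\ge20$, $1\le n_s\le T$ and $h\in[0,1]$, there is a plant on which every controller of entropy rate at most $h$ suffers
$$R_T\ge c\,\min\Big\{T,\ \sqrt{\frac{n_sT}{h+2^{-m/4}}}\Big\}$$
against some attacker. Assumption 1 holds with $\vartheta=2$, and the controller may know the plant.

When $hT<n_s$, playing the fallback throughout has regret $\lesssim T$. The two theorems therefore give the following.

**Corollary 1.** For $T\ge20$ and $2^{-m/4}\le h\le1$, the minimax regret over controllers of entropy rate at most $h$ is $\min\{T,\sqrt{n_sT/h}\}$, up to a factor polynomial in $\vartheta,n,m$ and $\log T$.

## VI. Consequences for the MTD and FTC Scenarios

For MTD, take $n_s=1$ and fix a small target for $R_T/T$. With one secret bit per step, a horizon polynomial in $\vartheta,n,m$ suffices. With $h=0$, a horizon of order $2^{m/4}$ is necessary. The latter case includes all deterministic controllers. It also includes every controller whose current mode is visible to the attacker, since such a controller might as well announce its mode.

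For FTC, consider outages, loss of effectiveness, sign reversal and actuators stuck at bounded values. All satisfy item 2 of Assumption 1 for a suitable $\vartheta$, provided that cutting power removes the actuator's effect. Theorem 2 handles such faults, and their repair, without a detector or a dwell time, as long as the fallback remains valid.

Some fallback is necessary. Take $n=1$, $A_*=2$, $B_*=(1,1)$, $Q=1$, $R=I$ and $n_s=T$. At each step, let the attacker hijack one actuator at random and reverse its sign. Items 1, 2 and 4 of Assumption 1 hold with $\vartheta=5$. However,
$$x_{t+1}=2x_t\pm(u_{t,1}-u_{t,2})+\omega_{t+1}$$
with an independent sign. So every controller has $\mathbb Ex_T^2\ge4^{T-1}$.

## VII. Summary and Conclusion

An unknown LQ system can match the attack-free cost of its healthy actuators without being told which they are. The optimal regret is $\min\{T,\sqrt{n_sT/h}\}$ up to polynomial factors, and predictable switching loses a factor exponential in the number of actuators.

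We have not optimized the polynomial factors. We have also not determined the exact rate for $h<2^{-m/4}$, or the best rate when $n_s$ is unknown. The model trusts the state measurements and the power switches.

## Appendix A. Further Analysis

### A. Technical lemma

**Proof of Lemma 1.** Since $P\succeq I$, we have $\nu\ge1$ and $\|L\|\le\sqrt\nu$. Hence
$$\|L'^\top PL'-L^\top PL\|\le s:=3\nu^{3/2}\epsilon\le1/2,$$
and so $(1-s)V\preceq P-L'^\top PL'\preceq(1+s)V$. This shows that $L'$ is stable. Summing along the powers of $L'$ gives $(1-s)P'\preceq P\preceq(1+s)P'$, which implies both claims. ∎

### B. Stability analysis

Set
$$\bar\omega=\sqrt n+\sqrt{8\log(3T)},\qquad X_0=1+\vartheta^2(\vartheta+\bar\omega),\qquad X=\sqrt{2\vartheta}\,\big(X_0+4\vartheta(1+\bar\omega)\big).$$
The estimates always satisfy $\|\hat A\|\le\vartheta$ and $\|\hat B\|\le\vartheta\sqrt{nm}$. In a live block, (3) and $I\preceq\hat P\preceq2\vartheta I$ give
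$$\|\hat K\|\le\sqrt{2\vartheta},\qquad\|\hat L^s\|\le\sqrt{2\vartheta}\,\big(1-\tfrac1{4\vartheta}\big)^s. \tag{8}$$
So every command has $\|u_t\|\lesssim1+\|x_t\|$, uniformly over $\Gamma\ge1$. Therefore, for some $1\le\kappa\lesssim1$,
$$\|x_{t+1}\|\le\kappa(1+\|x_t\|)+\|\omega_{t+1}\|.$$
Fix $\tau=\lceil\vartheta\log(7\vartheta\kappa^2X)\rceil$.

**Proof of Theorem 1.** Let $W=\max_{t\le T+1}\|\omega_t\|$. Call a probe, or a maximal sequence of consecutive live rounds, a *stretch*. All other steps use the fallback, and at least $\tau$ of them precede each stretch.

Every step of a stretch except the last starts from norm at most $X$. So a stretch that starts from norm $b$ stays within norm $\kappa b+3\kappa^2(X+W)$, including its final state.

Next, $s$ fallback steps from a state $x$ lead to norm at most $\vartheta(1-1/\vartheta)^s\|x\|+\vartheta^2(\vartheta+W)$. The next stretch therefore starts from norm
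$$b'\le\frac{\kappa b+3\kappa^2(X+W)}{7\kappa^2X}+\vartheta^2(\vartheta+W). \tag{9}$$
Since $\|x_1\|\le W$, the first stretch obeys (9) with $b=0$. The coefficient of $b$ is at most $1/7$, so the theorem follows. ∎

**Reduction to bounded noise.** Gaussian concentration gives $\Pr(\|\omega_t\|>\bar\omega)\le(3T)^{-4}$, so $\Pr(W>\bar\omega)\le T^{-3}$. By Theorem 1 and the Cauchy–Schwarz inequality, this event contributes $\tilde{\mathcal O}(1)$ to the regret.

Conditionally on $W\le\bar\omega$, the noise vectors are still independent and centered, with covariance $\varsigma I$ for some $\varsigma\le1$. By Cauchy–Schwarz, $\varsigma\ge1-\sqrt{3/81}\ge1/2$. **The rest of Appendix A uses this bounded noise**, with $J_*$ unchanged.

By (9) and induction, every stretch now starts from norm at most $X_0$. All states have norm at most some $X_1$ with $1\le X_1\lesssim1$, and $c_t\lesssim1$.

In a live round, put $\Delta_t=x_{t+1}-\hat Lx_t-\omega_{t+1}$. If $\|\Delta_t\|\le1$ throughout a stretch, then (8) keeps the state within norm $X$ and no alarm occurs. Each stretch has at most one alarm, so
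$$\#\text{alarms}\le\sum_{t\text{ live}}\|\Delta_t\|^2. \tag{10}$$

Sums over rounds always run over times $t\le T$. We write $\mathbb E_t$ for expectation given everything up to and including stage 1 of step $t$. We omit the time index on $C,p_j,z_j,\hat g_j$ and the estimates.

### C. System identification

For a round $t$, define
$$\varepsilon_t^2=\|\hat A-A_*\|_F^2+\sum_{j\in H_t}\|\hat b_j-b_j\|^2\lesssim1.$$
We make no claim about the accuracy of the hijacked columns. Fix $r_0=(\vartheta X_0+\bar\omega)\sqrt{2\log(2nmT^3)}$.

**Lemma 2.** $\ \mathbb E\sum_{\rm rounds}\varepsilon_t^2\lesssim n_sN$.

*Proof.* Continue the process past $T$, with $H_t=H_T$ and no attack, until $\lceil T/N\rceil$ blocks are complete.

Probe $0$ has $v_t=0$. It follows a reset, so its time $t$ and the previous estimate are determined before $\omega_t$ is drawn. The conditional expectation of $x_tx_t^\top$ is therefore at least $I/2$. Let $E_k=\mathbb E\|\hat A-A_*\|_F^2$ in block $k$. Expanding the update, and using that the projection is nonexpansive, gives
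$$E_k\le(1-2/k)E_{k-1}+\tilde{\mathcal O}(k^{-2}).$$
By induction $E_k\lesssim1/k$. These errors contribute $\tilde{\mathcal O}(N)$.

If $j$ is healthy when probed, its sample is $b_j+s(A_*x_t+\omega_{t+1})$. Whether or not $j$ is healthy, the vectors $s(A_*x_t+\omega_{t+1})$ form martingale differences across blocks, bounded by $\vartheta X_0+\bar\omega$. Apply Azuma's inequality with a union bound over actuators, coordinates and intervals of blocks. With probability at least $1-1/T$, every average of $w$ consecutive differences has all coordinates at most $r_0/\sqrt w$ in absolute value.

On this event, consider the $w$th block lying wholly inside an epoch in which $j$ is healthy. Then $b_j\in\mathcal C_1\cap\dots\cap\mathcal C_w$, so $\hat b_j\in\mathcal C_w$ and $\|\hat b_j-b_j\|^2\le4nr_0^2/w$. Such blocks contribute $\tilde{\mathcal O}(N)$ per epoch. Fewer than $n_s$ blocks meet more than one epoch, and each contributes $\tilde{\mathcal O}(N)$. The failure event contributes $\tilde{\mathcal O}(1)$. ∎

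### D. Properties of the audit

Fix a live round and condition on everything through stage 3. Write $x,H,\varepsilon$ for $x_t,H_t,\varepsilon_t$, and let $v^i$ be the attack that level $i$ would produce. At level $i$, the residual is $r=e_i+a_i+\omega_{t+1}$, where
$$e_i=(A_*-\hat A)x+\sum_{j\in S^i\cap H}(b_j-\hat b_j)\bar u_j,\qquad a_i=v^i+\sum_{j\in S^i\setminus H}(b_j-\hat b_j)\bar u_j.$$
We have $\|e_i\|\lesssim\varepsilon$, $\|a_i\|\lesssim1$ and $a_d=0$. Moreover,
$$j_i\in H\ \Rightarrow\ a_{i-1}=a_i,\qquad\quad j_i\notin H\ \Rightarrow\ e_{i-1}=e_i. \tag{11}$$
The first implication holds because the two levels give $\psi_t$ the same argument. This is where secrecy is used.

**Lemma 3.** Let $1\le\Gamma\lesssim1$, and let $\phi_j$ be the conditional mean of $\hat\phi_j$.

(a) $|\hat\phi_j|\lesssim1/(\beta(1-p_j))$, and the conditional mean of $|\hat\phi_j|$ is $\lesssim\mathbf 1\{j\in D\}$.

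(b) If $j\in H$, then $|\phi_j|\lesssim\varepsilon\sqrt{z_j}\,\mathbf 1\{j\in D\}$.

(c) $\displaystyle\sum_{i=0}^dq_i\big(y^\top a_i+\Gamma\|a_i\|^2\big)\le\sum_{j\notin H}\phi_j+\tilde{\mathcal O}(\varepsilon^2)$.

*Proof.* The second factor in (5) is $\tilde{\mathcal O}(1)$, and $q_{i-1}\ge q_i$. This gives (a).

The noise variance cancels between the two levels, so
$$\phi_{j_i}=\pi_iy^\top(e_{i-1}+a_{i-1}-e_i-a_i)+2\Gamma i\big(\|e_{i-1}+a_{i-1}\|^2-\|e_i+a_i\|^2\big).$$
If $j_i\in H$, then $a_{i-1}=a_i$ and $\|e_{i-1}-e_i\|\le\varepsilon|\bar u_{j_i}|\lesssim\varepsilon\sqrt{z_{j_i}}$. This gives (b).

If $j_i\notin H$, then $e_{i-1}=e_i$, and
$$\phi_{j_i}=\pi_iy^\top(a_{i-1}-a_i)+2\Gamma i\big(\|a_{i-1}\|^2-\|a_i\|^2\big)+4\Gamma i\,e_i^\top(a_{i-1}-a_i).$$
By (11), this right side vanishes when $j_i\in H$. So we may sum it over all $i$ to obtain $\sum_{j\notin H}\phi_j$. Summation by parts, with $a_d=0$, gives
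$$\sum_{j\notin H}\phi_j=\sum_{i=0}^dq_i\,y^\top a_i+2\Gamma\sum_{i=0}^d\|a_i\|^2+4\Gamma\sum_{i=1}^di\,e_i^\top(a_{i-1}-a_i).$$
By Young's inequality, the last term is at least $-\Gamma\sum_i\|a_i\|^2-\tilde{\mathcal O}(\varepsilon^2)$. Since $q_i\le1$, (c) follows. ∎

### E. Regret bound analysis

Let $\tilde B$ have columns $b_j$ for $j\in H_t$ and $\hat b_j$ otherwise. In a live round,
$$x_{t+1}=A_*x_t+\tilde Bu_t+a_\iota+\omega_{t+1}.$$
Let $K_*$ be the optimal gain of the true plant in mode $H_t$. It is supported on $H_t$, so $\tilde BK_*=B_*K_*$.

By Lemma 1, there is $\varepsilon_0$ with $1/\varepsilon_0\lesssim1$ such that $\varepsilon_t\le\varepsilon_0$ implies two facts.

- **(F1)** In a live block, $\hat K$ stabilizes $(A_*,\tilde B)$. Its cost matrix $P_t$ for this pair satisfies $P_t\preceq4\vartheta I$ and $\|P_t-\hat P\|\lesssim\varepsilon_t$.
- **(F2)** $K_*$ stabilizes $(\hat A,\hat B)$ with cost matrix at most $2\vartheta I$. In particular, the block is live if $H_t\subseteq C$.

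In a live round with $\varepsilon_t>\varepsilon_0$, put $P_t=\hat P$. In both cases, $P_t$ depends only on the block and on $H_t$.

Let $\Gamma_0\lesssim1$ bound the total cost of a reset plus $4\vartheta X_1^2$. For live rounds, define
$$\delta_t=c_t-J_*(H_t)+\|x_{t+1}\|_{P_t}^2-\|x_t\|_{P_t}^2+\Gamma_0\|\Delta_t\|^2.$$

**Lemma 4.** There is $1\le\Gamma\lesssim1$ such that, if $\beta\le1/(4m\Gamma X_1^2)$, every live round satisfies
$$\mathbb E_t\delta_t\le\sum_{j\notin H_t}p_j\,\mathbb E_t\hat g_j+\sum_{j\in H_t}(1-p_j)z_j+4n\vartheta\sum_{j\in H_t\setminus C}\|\hat G_j\|^2+\tilde{\mathcal O}(\varepsilon_t^2).$$

*Proof.* Both $\delta_t$ and $p_j\mathbb E_t\hat g_j$ are $\tilde{\mathcal O}(1)$, the latter by Lemma 3(a). So the claim is immediate if $\varepsilon>\varepsilon_0$.

Assume $\varepsilon\le\varepsilon_0$. Define $L$, $P=P_t$ and $G$ by (3) for the pair $(A_*,\tilde B)$ and the gain $\hat K$. By (F1), $\|G-\hat G\|\lesssim\varepsilon$ and $\|PL-\hat P\hat L\|\lesssim\varepsilon$.

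*Step 1: the choice of $\Gamma$.* Put $\xi=u_t-\hat Kx$, so that $\Delta_t=\hat B\xi+e_\iota+a_\iota$. Average over $\omega_{t+1}$, and apply (4), $\varsigma\le1$ and Young's inequality. For some $1\le\Gamma\lesssim1$,
$$\mathbb E_{\omega}\delta_t\le\big[\operatorname{Tr}P-J_*(H)\big]+\big[2\xi^\top\hat Gx+\Gamma\|\xi\|^2\big]+\big[y^\top a_\iota+\Gamma\|a_\iota\|^2\big]+\Gamma\varepsilon^2. \tag{12}$$
The bounds used here on $x$, $e_\iota$ and $\Gamma_0$ are uniform over the algorithm's parameter $\Gamma\ge1$. We may therefore set that parameter equal to the constant in (12).

*Step 2: the benchmark.* Let $x'\sim\mathcal N(0,\Sigma)$ be the stationary state under $K_*$, with unit noise and no attack. Then $\Sigma\succeq I$ and $\operatorname{Tr}\Sigma\le J_*(H)\le n\vartheta$. Apply (4) with $a=0$ and $\xi'=(K_*-\hat K)x'$, and take expectations:
$$J_*(H)-\operatorname{Tr}P\ge\sum_j\mathbb E\big[2\xi'_jG_jx'+(\xi'_j)^2\big].$$
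Terms with $j\notin H\cup C$ vanish. Each other term is at least $\tfrac12\mathbb E(\xi_j')^2-2n\vartheta\|G_j\|^2$. For $j\in C$ we have $\hat G_j=0$, so $\|G_j\|\lesssim\varepsilon$. For $j\in C\setminus H$ we have $\xi_j'=-\hat K_jx'$, so $\mathbb E(\xi_j')^2\ge z_j$. Hence
$$\operatorname{Tr}P-J_*(H)\le4n\vartheta\sum_{j\in H\setminus C}\|\hat G_j\|^2-\frac12\sum_{j\in C\setminus H}z_j+\tilde{\mathcal O}(\varepsilon^2). \tag{13}$$

*Step 3: trials and audits.* The coordinate $\xi_j$ equals $-\hat G_jx/\Gamma$ on $S_t\setminus C$, equals $-\hat K_jx$ on $C\setminus S_t$, and is zero elsewhere. An actuator $j\notin C$ is powered with probability at least $p_j/2$. An actuator $j=j_i\in C$ is switched off with probability $q_i+\dots+q_d\le m\beta(1-p_j)$. By the condition on $\beta$,
$$\mathbb E_t\big[2\xi^\top\hat Gx+\Gamma\|\xi\|^2\big]\le-\frac1{2\Gamma}\sum_{j\notin C}p_jz_j+\frac14\sum_{j\in C}(1-p_j)z_j. \tag{14}$$

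*Step 4: the attack.* By Lemma 3(c), the third bracket of (12) has mean at most $\sum_{j\notin H}\mathbb E_t\hat\phi_j+\tilde{\mathcal O}(\varepsilon^2)$. In (13) and (14) together, each $j\notin H$ contributes at most $-p_jz_j/(4\Gamma)$. Since $\hat\phi_j-p_jz_j/(4\Gamma)=p_j\hat g_j$, the lemma follows. ∎

**The remaining constants.** Take $\beta=h/(\vartheta nm\log(3T))^c$ with a sufficiently large absolute $c$. Then the condition of Lemma 4 holds. Since $h\ge1/T$, in a live round we also have
$$\mathrm{Ent}_t\le\sum_{i\ge1}q_i\log_2(e/q_i)\le m\beta\log_2(e/\beta)\le h.$$
At all other steps, the mode is determined by the public record. This proves the entropy claim of Theorem 2.

By Lemma 3(a), we can fix $M\lesssim1$ such that $|\hat g_j|\le M/(\beta p_j(1-p_j))$ in every round. Write $\Upsilon=T/N+n_sN/h$.

**Lemma 5.** In every round, $p_j\ge1/3$ for $j\in C$ and $p_j\le2/3$ for $j\notin C$. Moreover,
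$$\mathbb E\sum_{\rm rounds}\sum_{j\notin H_t}p_j\hat g_j\lesssim\Upsilon,\qquad Y:=\mathbb E\sum_{\rm rounds}\sum_{j\in H_t}(1-p_j)z_j\lesssim\Upsilon.$$

*Proof.* Clipping ensures $p_j(1-p_j)\ge1/(4N)$. Hence
$$\eta|\hat g_j|\le\frac1{12Np_j(1-p_j)}\le\frac13. \tag{15}$$
Along one update, $dp/d\ell=p(1-p)$ changes by a factor of at most $e^{1/3}<2$. So $p_j$ moves by at most $1/(6N)$ per round and by at most $1/6$ per block. This proves the first claim. It follows that $\mathbb E_t\mathbf 1\{j\in D\}\le3p_j$, and Lemma 3(a) gives $\mathbb E_t|\hat g_j|\lesssim1$.

Fix $j$ and an epoch. Let $b=1$ if $j$ is healthy in that epoch, and $b=0$ otherwise. Put $b'=N/(N+1)$ or $b'=1/(N+1)$, respectively. The function
$$\Psi(\ell)=\log(1+e^\ell)-b'\ell$$
is convex and 1-Lipschitz. Its minimizer lies in the clipping interval, so clipping does not increase it. By Taylor's theorem and (15), one update changes $\Psi(\ell_j)$ by at most
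$$-\eta(p_j-b')\hat g_j+\eta^2p_j(1-p_j)\hat g_j^2\le-\eta(p_j-b)\hat g_j+2\eta|\hat g_j|/N.$$
Summing over the rounds of the epoch gives, for every realization,
$$\sum(p_j-b)\hat g_j\le\frac{2\log N}{\eta}+\frac2N\sum|\hat g_j|.$$
Sum this separately over the epochs with $b=0$ and those with $b=1$, and take expectations. Since $1/\eta\lesssim N/h$, both totals are $\lesssim\Upsilon$.

The case $b=0$ is the first inequality of the lemma. For $b=1$, Lemma 3(b) gives
$$-\mathbb E_t\hat g_j\ge\frac{z_j}{4\Gamma}-\tilde{\mathcal O}(\varepsilon_t\sqrt{z_j})\ge\frac{z_j}{8\Gamma}-\tilde{\mathcal O}(\varepsilon_t^2).$$
This also holds in stalled rounds. Together with Lemma 2, it yields $Y\lesssim\Upsilon$. ∎

**Proof of Theorem 2.** We first count stalled rounds. By (F2), such a round has $\varepsilon_t>\varepsilon_0$ or has some $j\in H_t\setminus C$. In the second case $(1-p_j)z_j\ge1/3$. By Lemmas 2 and 5, the expected number of stalled rounds is $\lesssim\Upsilon$.

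Probes and scheduled resets cost $\tilde{\mathcal O}(T/N)$ in total. The live rounds form at most $\lceil T/N\rceil+n_s+\#\text{alarms}$ runs of consecutive steps on which $P_t$ is constant. On each run, the terms $\|x_t\|_{P_t}^2-\|x_{t+1}\|_{P_t}^2$ telescope to at most $4\vartheta X_1^2$. By (10), the terms $\Gamma_0\|\Delta_t\|^2$ pay for all alarm resets and the extra runs they create. Hence
$$R_T\le\mathbb E\sum_{t\text{ live}}\delta_t+\tilde{\mathcal O}(\Upsilon).$$

Now sum Lemma 4 over the live rounds. Its first term contributes $\lesssim\Upsilon$ by Lemma 5, because omitting a stalled round changes that sum by at most $m$. Its second and fourth terms contribute $\lesssim\Upsilon$ by Lemmas 5 and 2.

It remains to bound the third term. An alarm is based on the state at the start of a round. So the event that $t$ is a live round is determined before $\omega_t$ is drawn, as are $C$, $\hat G$ and $H_{t-1}$. Given that information, $(\hat G_jx_t)^2$ has mean at least $\|\hat G_j\|^2/2$. Exchanging $H_t$ and $H_{t-1}$ affects fewer than $n_s$ steps. Since $1-p_j\ge1/3$ for $j\notin C$,
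$$\mathbb E\sum_{t\text{ live}}\sum_{j\in H_t\setminus C}\|\hat G_j\|^2\le2\,\mathbb E\sum_{t\text{ live}}\sum_{j\in H_t\setminus C}z_j+\tilde{\mathcal O}(n_s)\le6Y+\tilde{\mathcal O}(n_s).$$
Thus $R_T\lesssim\Upsilon$. ∎

## Appendix B. Proof of the Lower Bound

**Proof of Theorem 3.** It suffices to take $n=1$. Additional coordinates that are pure noise add the same amount to the cost and to the benchmark.

Let $A_*=\alpha\in(0,1/10]$, $Q=1$ and $R=I$, with fallback $(\emptyset,0)$. Split the horizon into $n_s$ intervals of length at most $T'=\lceil T/n_s\rceil\le2T/n_s$. The attacker draws an independent healthy set for each interval.

Every attack will be $0$ or $\pm s$, with an independent uniform sign and $s\le1$. Put
$$\lambda_t=\|u_t\|^2+(\alpha x_t+B_*u_t)^2+v_t^2.$$
Expanding $\mathbb Ex_{t+1}^2$, and minimizing over $u_t$, respectively give
$$\mathbb E\sum_{t\le T}c_t\ge T+\sum_{t<T}\mathbb E\lambda_t,\qquad\lambda_t\ge\frac{\alpha^2x_t^2}{1+\sum_{j\in S_t}b_j^2}+v_t^2. \tag{16}$$

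We use three elementary facts.

- Let $\chi_t=\min\{x_t^2,6\}$. Shifting a centered Gaussian makes its absolute value stochastically larger. So $\mathbb E\chi_t\ge\mathbb E\min\{\omega_t^2,6\}\ge1-2e^{-3}\ge0.9$.
- If $\sum_{j\in H}b_j^2=1$, then $J=J_*(H)$ solves $J=1+\alpha^2J/(1+J)$. So $J\le1+0.51\alpha^2$.
- The $\chi^2$ divergence of $\frac12\mathcal N(s,1)+\frac12\mathcal N(-s,1)$ from $\mathcal N(0,1)$ is $\cosh(s^2)-1$. So the Kullback–Leibler (KL) divergence is at most $s^4$.

**Case 1: $m\ge80$.** Set
$$k=\lfloor m/2\rfloor,\quad\zeta=2^{-10},\quad\theta=2^{-m/4}\le\zeta^2,\quad M_1=\frac{\theta T'}{\zeta},\quad M_2=\frac{(h+\theta)T'}{\zeta^2}.$$
Take $b_j=k^{-1/2}$ for all $j$, and $s^2=4\alpha^2=\min\{1/25,\ \zeta/\sqrt{M_2}\}$. In each interval, $H$ is uniform among the sets of size $k$.

Call a mode *large* if $|S|>k/2$, and *small* otherwise. A fixed large mode lies inside $H$ with probability at most $2^{-|S|}\le\theta$.

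Let $f_t$ be the probability that $S_t$ is large, given the public record after stage 2. Call step $t$ *loud* if $f_t>\zeta$. The attacker injects $\pm s$ exactly when the step is loud and $S_t\not\subseteq H$. This attacker is admissible.

Call a step *free* if its mode is large and it is not attacked, and let $F$ be the number of free steps. By (16), every other step has $\lambda_t\ge\frac23\alpha^2\chi_t$. For $T\ge20$, this gives
$$R_T\ge\alpha^2\big(0.6(T-1)-4\,\mathbb EF-0.51T\big)\ge\alpha^2\big(0.06T-4\,\mathbb EF\big). \tag{17}$$

We now bound $\mathbb EF$. In expectation, at most $\zeta T$ steps are large but not loud. Every other free step is a *hit*, meaning that $S_t$ is large and $S_t\subseteq H$. In interval $i$, let $U_i$ count the hits, and let $V_i$ count the loud steps with a small mode.

At a loud step, $\mathrm{Ent}_t\ge4f_t(1-f_t)\ge4\zeta(1-f_t)$. Thus $\sum_i\mathbb EV_i\le hT/(4\zeta)$, and Markov's inequality gives
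$$T'\sum_i\Pr(V_i>M_2)\le\zeta T/4. \tag{18}$$

Fix an interval $i$. Stop just after the first command that takes its hit count above $M_1$ or its count of loud small steps above $M_2$, or else at the end of the interval. Let $\mathcal E$ be the event that the hit count causes the stop.

Define a reference law $\Pr_0$ under which every loud step of this interval is attacked, whatever the mode. Under $\Pr_0$, the public record is independent of $H$. Hence $\Pr_0(\mathcal E)\le\theta T'/M_1=\zeta$.

Given $H$, the two laws have different transitions only at loud steps with $S_t\subseteq H$. Each such step is a hit or a loud small step. So at most $M_1+M_2\le2M_2$ of these transitions occur before the stop. By the chain rule, the KL divergence of the stopped law under $\Pr_0$ from the stopped law under $\Pr$ is at most $2M_2s^4$. Pinsker's inequality gives
$$\Pr(\mathcal E)\le\zeta+s^2\sqrt{M_2}\le2\zeta.$$

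If $U_i>M_1$, then $\mathcal E$ occurs or $V_i>M_2$. Therefore
$$\mathbb EU_i\le M_1+T'\big(2\zeta+\Pr(V_i>M_2)\big).$$
Summing over intervals, and using $n_sT'\le2T$ and (18), we obtain
$$\mathbb EF\le\zeta T+2\zeta T+4\zeta T+\zeta T/4\le0.01\,T.$$
By (17), $R_T\ge0.02\,\alpha^2T=s^2T/200$. Substituting $s^2$ gives the claimed bound.

**Case 2: $m<80$.** Here $h+2^{-m/4}\ge2^{-20}$, so it suffices to prove a bound of order $\sqrt{n_sT}$.

Take $B_*=(1,0,\dots,0)$ and $s^2=12\alpha^2=0.01/\sqrt{T'}$. In each interval, actuator 1 is hijacked with probability $1/2$, and all others are healthy. When hijacked, it injects $\pm s$ whenever it is powered. Without actuator 1, $J_*=1/(1-\alpha^2)\le1+1.02\alpha^2$. So $\mathbb EJ_*(H_t)\le1+0.765\alpha^2$.

Let $\Pr_1$ and $\Pr_0$ be the laws of the public record through a given interval, conditional on actuator 1 being hijacked or healthy in it. Their KL divergence is at most $T's^4$, so their total variation distance is at most $0.01$. By (16),
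$$\mathbb E\lambda_t\ge\alpha^2\Big(0.9-3\Pr\nolimits_0(1\in S_t)-3\Pr\nolimits_1(1\in S_t)\Big)+6\alpha^2\Pr\nolimits_1(1\in S_t)\ge0.87\alpha^2.$$
Hence, for $T\ge20$,
$$R_T\ge\alpha^2\big(0.87(T-1)-0.765T\big)\ge0.06\,\alpha^2T.$$
Since $T'\le2T/n_s$, this is at least an absolute constant times $\sqrt{n_sT}$. ∎
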